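\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\TPP}{\mathrm{TPP}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\SA}{\texttt{SynthAudit}}
\newcommand{\SB}{\texttt{SynthBH}}

\title{Synthetic-Powered Multiple Testing\\ When the Generator Has Seen the Data}
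\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Synthetic data used in multiple testing may have been generated, tuned or filtered with the help of the very data being tested. We determine how much of this dependence false discovery rate (FDR) control can withstand when the real null p-values are independent and exactly uniform. The real data come in a fixed number of batches. The only restriction on the synthetic data is that their maximal leakage about one batch, whose identity is unknown, is at most $L$ nats. We introduce \SA, which controls the FDR in finite samples under this restriction. For $m$ i.i.d.\ hypotheses with $L/m$ convergent, a variational formula gives the largest fraction of hypotheses that any valid procedure can reject with probability tending to one. \SA\ attains it without knowing the distribution, at every FDR level except possibly one. In a Gaussian two-group model, the power of the Bayes oracle is attainable exactly when $L/m\to0$; in particular, one unseen batch suffices. In a sparse Gaussian model with $s$ signals, where the real data are too weak and the pooled data are strong enough, full power has a sharp threshold at an explicit multiple of $s\log m$ nats. When the real signals there are weak enough, we also find the exact extra FDR that must be tolerated to reach full power while keeping all Benjamini--Hochberg discoveries.
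\end{abstract}

\section{Introduction}

Large-scale studies often have many hypotheses and few trusted samples. Synthetic data from generative models or related experiments can be plentiful, and it is tempting to let them guide the search for discoveries. \citet{lee2026} showed how to do so with control of the \emph{false discovery rate} (FDR). Their procedure, \SB, keeps every discovery of the Benjamini--Hochberg (BH) procedure at level $\alpha$ \citep{bh1995} and has FDR at most $\alpha+\eps$, where $\eps$ is an \emph{admission cost} chosen by the user. The guarantee needs the real and pooled p-values to be jointly positively dependent. They verify this for conformal p-values with synthetic data independent of the real data. They leave open how to allow data-dependent filtering of the synthetic data, and how to choose $\eps$.

Behind these questions lie two different ways in which synthetic data can mislead. They can be \emph{biased}, describing the wrong population. They can also \emph{leak}, reproducing the noise in the real data because the generator was trained on them or its output was selected to agree with them. Real data can expose bias. Leakage looks like confirmation: a null hypothesis that was lucky once appears to be lucky again. As generators are trained on more and more public data, leakage becomes hard to rule out.

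We therefore ask: \emph{how much may synthetic data depend on the real data before they stop being useful for FDR-controlled testing, and what is the best power at each level of dependence?}

\section{Leakage of Synthetic Scores}

{\bf Setting.}
There are $m$ hypotheses, of which those in $I_0\subseteq[m]$ are true nulls. The real data come in $n\ge1$ batches, such as sites, studies or individual samples. Let $Z_{ij}\in[0,1]$ be the p-value for hypothesis $j$ computed from batch $i$. The synthetic data supply a score $X_j\in[0,1]$ for each hypothesis, for instance a p-value that need not be valid. Write $X=(X_1,\dots,X_m)$. Let $Z^0$ denote the null columns of $Z$, and $Z^0_{-i}$ the same array without row $i$.

\begin{assumption}\label{ass:null}
The entries of $Z^0$ are i.i.d.\ uniform on $[0,1]$ and independent of the other entries of $Z$.
\end{assumption}

We measure dependence by a conditional form of the maximal leakage of \citet{issa2020}.

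\begin{definition}\label{def:leak}
The scores have \emph{leakage at most $L$} if there are a batch $i\in[n]$ and a probability kernel $Q$ such that, for all Borel sets $B$,
\begin{equation}\label{eq:leak}
\PP(X\in B\mid Z^0)\le e^L\,Q(B\mid Z^0_{-i})\quad\text{almost surely}.
\end{equation}
The value $L=\infty$ imposes no restriction. A possibly randomized procedure $\cR=\cR(Z,X)\subseteq[m]$ is \emph{$L$-valid at level $\alpha$} if $\FDR\le\alpha$ for every $I_0$ and every law that satisfies Assumption~\ref{ass:null} and has leakage at most $L$.
\end{definition}

The analyst knows $L$, but neither $i$ nor $Q$. Since $Q$ is arbitrary, so is the bias of the synthetic data.

{\bf Where leakage bounds come from.}
Suppose that the batches are independent of each other and of the generator's other inputs.
\begin{itemize}
\item If the generator did not see some batch, then $L=0$, whatever it did with the others.
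\item If $X$ is picked from $K$ candidates, none of which used batch $i$, by any rule that looks at all the real data, then $L=\log K$ works: take $Q$ to be the average of the candidates' conditional laws. Thus arbitrary data-dependent filtering of $N$ such synthetic samples costs at most $N\log2$.
\item If the generator is $L$-differentially private with respect to replacing batch $i$, then \eqref{eq:leak} holds: obtain $Q$ by running it with that batch set to a fixed value.
\end{itemize}

\subsection{Key Contributions}

All results are under Assumption~\ref{ass:null}. The asymptotic ones keep $n$ fixed and let $m\to\infty$.

{\bf Finite-sample FDR control under leakage.}
\SA\ (Algorithm~\ref{alg:main}) is $L$-valid at level $\alpha$. A variant keeps all BH discoveries and is $L$-valid at level $\alpha+\eps$ (Theorem~\ref{thm:valid}).

{\bf The exact trade-off between leakage and power.}
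For i.i.d.\ hypotheses with any distribution and $L/m\to\ell$, we find the largest fraction of hypotheses that an $L$-valid procedure can reject with probability tending to one. \SA\ attains it at all levels $\alpha$ but possibly one. The same holds for true discoveries when the null component is identifiable (Theorem~\ref{thm:opt}).

{\bf One unseen batch suffices.}
In a Gaussian two-group model, the power of the Bayes oracle that uses all real and synthetic data is attainable if and only if $\ell=0$. So the generator may have seen all batches but one, and the analyst need not know which. With unrestricted leakage, the optimal number of discoveries falls to that of the oracle using real data alone (Corollary~\ref{cor:gauss}).

{\bf A sharp threshold for sparse signals.}
Consider $s=m^{1-\beta}$ Gaussian signals that the pooled data can find and the real data alone cannot. Full power is attainable when $L/(s\log m)$ has a limit below $\alpha\kappa$, and unattainable when the limit is above it, for an explicit constant $\kappa$ (Theorem~\ref{thm:sparse}). \SB\ has vanishing power throughout this regime.

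{\bf The admission cost is the price of leakage.}
In the same model with sufficiently weak real signals, the critical admission cost for reaching full power while keeping all BH discoveries is the limit of $(1-\alpha)L/(\kappa s\log m)$ (Theorem~\ref{thm:cost}).

\section{Related Work}

{\bf Synthetic-powered inference.}
\SB\ extends the guardrail approach of \citet{bashari2026} to the FDR. Its rejections always lie within those of real-data BH at level $\alpha+\eps$. Our assumptions and those of \citet{lee2026} are not nested. They allow super-uniform and positively dependent real p-values, whereas we allow non-monotone dependence of the synthetic data on the real data. \citet{dale2026} point out that synthetic samples made from the real sample alone add no information. Our concern is a generator that has outside information and has also touched the real sample.

{\bf Adaptive data analysis.}
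The closest work on leakage is that of \citet{dwork2015} and \citet{rogers2016}. They show that $L$ nats of max-information inflate the probability of any event by at most $e^L$, so that a selected test can be run at level $\alpha e^{-L}$. See also \citet{russo2016}, \citet{esposito2021} and \citet{zrnic2023}. We borrow this change of measure. Applied to the level of BH, it leaves no power in our sparse model once $L\gg\log m$. We apply it to one test of the whole null set, and prove that the resulting power cannot be improved.

{\bf Simultaneous bounds on false discoveries.}
Testing every candidate null set and maximizing over those not rejected is due to \citet{gw2004,gw2006} and \citet{gs2011}. \citet{kr2020} give exponential bounds of this kind, which could also be combined with the change of measure. Our local test is the multinomial likelihood ratio test studied by \citet{hoeffding1965}. The finite-sample guarantee is a combination of these known tools; the main new results are the exact power formulas and their converses. \citet{su2018} bounds the FDR of adversarial choices among self-consistent rejection sets. \citet{goeman2026} and \citet{ramdas2026} use closure to enlarge existing FDR procedures.

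{\bf Side information and masking.}
Oracle and adaptive procedures, with and without covariates, are developed by \citet{suncai2007}, \citet{lei2018}, \citet{cai2019} and \citet{ignatiadis2021}. The covariate methods require the null statistics to keep their null behavior given the covariates, which is what leakage destroys. Splitting and masking prevent leakage by controlling what the learner sees; \citet{chakraborty2026} analyze their power. Here the analyst need not control the generator.

\section{Multiple Testing under Leakage}

\subsection{Notations}
Let $\FDP=|\cR\cap I_0|/(|\cR|\vee1)$ and $\FDR=\EE\,\FDP$. Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$. The data for hypothesis $j$ form a point $D_j=(Z_{1j},\dots,Z_{nj},X_j)$ of $\Omega=[0,1]^{n+1}$. For a measure $\nu$ we write $\nu(\phi)=\int\phi\,d\nu$ and $|\nu|$ for its mass. For a nonnegative vector, $|\phi|=\sum_j\phi_j$.

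For measures of equal mass, $\KL(\nu\|\nu')=\int\log(d\nu/d\nu')\,d\nu$ if $\nu\ll\nu'$, and $\infty$ otherwise. Given a finite measure $\nu$ on $\Omega$, let $\nu_Z$ be its marginal on the first $n$ coordinates. Let $\nu^{(i)}$ be the measure obtained by replacing coordinate $i$ with an independent uniform variable. Define
\[
J_0(\nu)=\KL\big(\nu_Z\,\big\|\,|\nu|\,\mathrm{Unif}[0,1]^n\big),\qquad J_i(\nu)=\KL(\nu\|\nu^{(i)}),\quad i\in[n].
\]
A \emph{grid} $\cC$ is the product partition of $\Omega$ obtained by cutting $[0,1]$ into finitely many intervals of positive length. We write $J_i^\cC$ for the same divergences computed from cell masses. All these functionals are convex and positively homogeneous, and $J_i^\cC$ is continuous in the cell masses. Refining the grid cannot decrease $J_i^\cC$, and along nested grids that generate the Borel sets, $J_i^\cC\uparrow J_i$ \citep{gray2011}.

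\subsection{The \SA\ Procedure}

Fix a grid $\cC$ with $M$ cells and put $c=M\log(m+1)+\log(2m)$. Think of $a\in[0,1]^m$ as a fractional guess at the null set, and let $\nu_a=\sum_ja_j\delta_{D_j}$. The guess is plausible if its real p-values look uniform and its scores do not reveal too much about at least one batch. The plausible guesses, and the resulting bound on false discoveries, are
\[
\cA_L=\Big\{a\in[0,1]^m: J_0^\cC(\nu_a)\le c,\ \min_{i\in[n]}J_i^\cC(\nu_a)\le L+c\Big\},\qquad
V_L(\phi)=\max_{a\in\cA_L}\sum_ja_j\phi_j .
\]
Here $\phi\in[0,1]^m$ is a vector of rejection probabilities.

\begin{algorithm}
\caption{\SA: multiple testing with leaking synthetic data}\label{alg:main}
{\bf Input:} Data $(Z,X)$. Leakage budget $L$. Grid $\cC$. Working level $q\in(0,1)$. Baseline rejection set $\cR_0$. Target $\omega=0$ (discoveries) or $\omega=1$ (true discoveries).

{\bf Step 1:} Call $\phi\in[0,1]^m$ feasible if $V_L(\phi)\le q(|\phi|-1)$ and $\phi_j=1$ for all $j\in\cR_0$. If no $\phi$ is feasible, return $\cR_0$.

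{\bf Step 2:} Let $\hat\phi$ maximize $|\phi|-\omega V_0(\phi)$ over feasible $\phi$, breaking ties by least Euclidean norm.

{\bf Step 3:} Reject each hypothesis $j$ independently with probability $\hat\phi_j$.

{\bf Return:} The set $\cR$ of rejected hypotheses.
\end{algorithm}

The \emph{basic version} takes $\cR_0=\emptyset$ and $q=\alpha-1/m$. The \emph{BH-preserving version} takes $q=(\eps-1/m)/(1-\alpha)$, and takes $\cR_0$ to be the output of BH at level $\alpha$ on valid p-values $p_j$, each computed from column $j$ of $Z$. We assume that these values of $q$ lie in $(0,1)$.

For the asymptotic results we use the grid $\cC_m$ with cut points $\Phi(k/b)$, for integers $|k|\le b^2$, where $b$ is the least power of two with $b\ge\log m$. Intervals are closed on the right. These grids are nested and generate the Borel sets, and $M$ and $c$ grow at most as powers of $\log m$.

\subsection{Computation}
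The function $V_L$ is convex, and evaluating it amounts to $n$ convex programs. Step 2 is therefore a convex program. In the basic version its solution is constant on cells, by symmetry and uniqueness, so it can be computed from the table of cell counts.

\subsection{Theoretical Guarantees}

\begin{theorem}[\SA\ controls the FDR]\label{thm:valid}
Suppose that Assumption~\ref{ass:null} holds and the leakage is at most $L$. For any fixed grid and either target, the output of Algorithm~\ref{alg:main} contains $\cR_0$ and satisfies
\[
\FDR(\cR)\le q+(1-q)\FDR(\cR_0)+1/m .
\]
Hence the basic version is $L$-valid at level $\alpha$, and the BH-preserving version is $L$-valid at level $\alpha+\eps$.
\end{theorem}

We now turn to power. Let $D_1,\dots,D_m$ be i.i.d.\ with law $P$. Let the budget $L=L_m$ satisfy $L/m\to\ell<\infty$, or else let $L=\ell=\infty$. Define
\[
\cN_\ell=\Big\{\nu:\ 0\le\nu\le P,\ J_0(\nu)=0,\ \min_{i\in[n]}J_i(\nu)\le\ell\Big\}.
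\]
These are the parts of $P$ that a generator could manufacture from true nulls by spending $\ell$ nats per hypothesis. We treat the two targets together.
\begin{itemize}
\item \emph{Discoveries} ($\omega=0$). Put $W=|\cR|$ and $\mu=P$. Nothing is assumed about $P$.
\item \emph{True discoveries} ($\omega=1$). The pairs $(H_j,D_j)$ are i.i.d., where $H_j=0$ marks a null and $H_j=1$ a non-null. Let $\nu_0=\PP(H_j=0,D_j\in\cdot)$. Put $W=\sum_{j\in\cR}H_j$ and $\mu=P-\nu_0$. We assume that $\nu_0$ is \emph{identifiable}: $\nu_0\in\cN_0$, and $\nu\le\nu_0$ for every $\nu\in\cN_0$. This is the analogue of the purity condition of \citet{gw2004}.
\end{itemize}
The \emph{yield} of a sequence of procedures is $\sup\{t\ge0:\PP(W\ge tm)\to1\}$. With $\phi$ ranging over Borel functions $\Omega\to[0,1]$, set
\begin{equation}\label{eq:Pi}
\Pi(\ell)=\sup\big\{\mu(\phi):\ \nu(\phi)\le\alpha P(\phi)\text{ for all }\nu\in\cN_\ell\big\},\qquad
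\alpha_c(\ell)=\inf_{P(\phi)>0}\ \sup_{\nu\in\cN_\ell}\frac{\nu(\phi)}{P(\phi)} .
\end{equation}

\begin{theorem}[Optimal power at every leakage rate]\label{thm:opt}
In either of the two settings above, every sequence of procedures that are $L$-valid at level $\alpha$ has yield at most $\Pi(\ell)$, even if the procedures depend on $P$. If $\alpha\ne\alpha_c(\ell)$, the basic version of \SA\ with the corresponding target has yield $\Pi(\ell)$.
\end{theorem}

The next result spells this out for a generator that mixes outside information with all real batches but one.

\begin{corollary}[One unseen batch suffices]\label{cor:gauss}
Let $\PP(H_j=0)=\pi_0\in(\alpha,1)$. Given $H_j$, let $Y_{ij}\sim N(\theta H_j,1)$, $i\in[n]$, and $\tilde Y_j\sim N(\tilde\theta H_j,1)$ be independent, with fixed $\theta,\tilde\theta>0$. Let
\[
Z_{ij}=\bar\Phi(Y_{ij}),\qquad X_j=\bar\Phi\Big(\tilde Y_j+\sum_ih_iY_{ij}\Big),
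\]
where $h\in\mathbb R^n$ has at least one zero entry.
\begin{enumerate}
\item[(a)] For true discoveries, $\nu_0$ is identifiable, and $\Pi(0)$ is the Bayes oracle value $\sup\{\mu(\phi):\nu_0(\phi)\le\alpha P(\phi)\}$. \SA\ attains it whenever $L=o(m)$.
\item[(b)] For true discoveries, $\Pi(\ell)<\Pi(0)$ for every $\ell>0$.
\item[(c)] For discoveries, $\Pi(\infty)$ is the supremum of $P(\phi)$ over rules $\phi$ that ignore the synthetic score and satisfy $\nu_0(\phi)\le\alpha P(\phi)$.
\end{enumerate}
\end{corollary}

\section{Application: Sparse Gaussian Signals}\label{sec:sparse}

Synthetic data matter most when the real data alone find almost nothing. Take the model of Corollary~\ref{cor:gauss} with $h=0$, scaled as in \citet{dj2004}:
\[
\PP(H_j=1)=\pi=m^{-\beta},\qquad s=m\pi,\qquad n\theta^2=2r\log m,\qquad\tilde\theta^2=2\tilde r\log m .
\]
Here $\beta\in(0,1)$ and $r,\tilde r>0$ are fixed. The generator is in fact honest, but the analyst knows only that its leakage is at most $L$. The real-data p-values are $p_j=\bar\Phi(\bar Y_j)$, where $\bar Y_j=n^{-1/2}\sum_iY_{ij}$. Power is measured by $\TPP=|\cR\setminus I_0|/((m-|I_0|)\vee1)$.

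The boundary for multiple testing with the real data is $r=\beta$ \citep{ac2017}. We work in the window where pooling is both needed and sufficient:
\begin{equation}\label{eq:window}
r<\beta<r+\tilde r,\qquad \frac{L}{s\log m}\to\lambda\in[0,\infty),\qquad \kappa:=\min\Big\{\frac rn,\ r+\tilde r-\beta\Big\}.
\end{equation}
Here BH at any fixed level below one makes $o_P(s)$ discoveries (Lemma~\ref{lem:bh}), and hence so does \SB\ when $\alpha+\eps<1$.

\begin{theorem}[Sharp leakage threshold]\label{thm:sparse}
Under \eqref{eq:window}, the supremum of $\EE\,\TPP$ over all procedures that are $L$-valid at level $\alpha$ converges to
\[
\begin{cases}1,&\lambda\le\alpha\kappa,\\ \alpha\kappa/\lambda,&\alpha\kappa<\lambda<\kappa,\\ \alpha,&\lambda\ge\kappa.\end{cases}
\]
If $\lambda<\alpha\kappa$, the basic version of \SA\ with $\omega=1$ has $\TPP\to1$ in probability.
\end{theorem}

Forging one discovery thus costs the generator $\kappa\log m$ nats. The two terms in $\kappa$ are the evidence carried by one real batch and the surplus of the pooled evidence over the boundary. Once $\lambda\ge\kappa$, nothing is asymptotically better than ignoring the data and rejecting everything with probability $\alpha$.

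\begin{theorem}[The exact admission cost]\label{thm:cost}
Assume \eqref{eq:window} and let $0<\eps<1-\alpha$.
\begin{enumerate}
\item[(a)] If $\eps>(1-\alpha)\lambda/\kappa$, the BH-preserving version of \SA\ with $\omega=1$ has $\TPP\to1$ in probability.
\item[(b)] If $\eps<(1-\alpha)\lambda/\kappa$ and $r<(1-\sqrt{1-\beta})^2$, no sequence of procedures that are $L$-valid at level $\alpha+\eps$ and always contain the level-$\alpha$ BH discoveries has $\TPP\to1$ in probability.
\end{enumerate}
\end{theorem}

In particular, in this model, protection against arbitrary bias ($L=0$) is compatible with full power at every fixed $\eps>0$. The same holds for protection against data-dependent filtering of $N=o(s\log m)$ independently generated synthetic samples.

\section{Discussion}

In the models studied here, FDR control tolerates leakage on the scale of the total evidence in the discoveries, and \SA\ reaches the exact limit. Several restrictions remain. The nulls must be independent and exactly uniform, which excludes conformal p-values with a shared calibration set. The optimality results are asymptotic. The constant $c$ is crude and grows exponentially with $n$, so practical use would call for a coarse grid, which Theorem~\ref{thm:valid} permits; we report no experiments. Finally, the budget $L$ has to come from knowledge of how the synthetic data were made. The converse proofs show why: a leaking generator can reproduce the observable law of an honest one.

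\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:valid}}

\begin{lemma}\label{lem:cover}
Under Assumption~\ref{ass:null} and leakage at most $L$, $\PP(\one_{I_0}\in\cA_L)\ge1-1/m$.
\end{lemma}

\begin{proof}
Let $\hat u$ be the empirical distribution of $k\le m$ independent draws from a law $u$ on $A$ letters. It has at most $(m+1)^A$ possible values, and each value $v$ has probability at most $e^{-k\KL(v\|u)}$ \citep[Section~11.1]{ct2006}. Therefore
\begin{equation}\label{eq:types}
\EE\, e^{k\KL(\hat u\|u)}\le(m+1)^A .
\end{equation}
Write $G_i=J_i^\cC(\nu_a)$ for $a=\one_{I_0}$. Applying \eqref{eq:types} to the cells of the null columns gives $\EE e^{G_0}\le(m+1)^M$. By Markov's inequality, $\PP(G_0>c)\le1/(2m)$. This finishes the case $L=\infty$.

For $L<\infty$, take $i$ and $Q$ from \eqref{eq:leak}. Let $\PP'$ be the law under which $Z^0$ is as before and $X$ is drawn from $Q(\cdot\mid Z^0_{-i})$. Under $\PP'$, given $(Z^0_{-i},X)$, row $i$ of $Z^0$ is still i.i.d.\ uniform. Group the nulls by the cell of their remaining coordinates. Then $G_i$ is a sum over groups of conditionally independent statistics of the form in \eqref{eq:types}. The number of groups times the number of letters is at most $M$, so $\EE'e^{G_i}\le(m+1)^M$. By \eqref{eq:leak}, the law of $(Z^0,X)$ is at most $e^L\PP'$. Hence $\EE e^{G_i}\le e^L(m+1)^M$, and $\PP(G_i>L+c)\le1/(2m)$.
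\end{proof}

Suppose that $\one_{I_0}\in\cA_L$ and some vector is feasible. A small positive multiple of the all-ones vector lies in $\cA_L$, so $V_L(\phi)>0$ for $\phi\ne0$. Feasibility therefore forces $|\hat\phi|>1$. Let $R_{-j}$ count the rejections other than $j$. Given the data,
\[
\EE\frac1{1+R_{-j}}=\int_0^1\prod_{k\ne j}(1-\hat\phi_kt)\,dt\le\int_0^\infty e^{-(|\hat\phi|-1)t}\,dt=\frac1{|\hat\phi|-1}.
\]
Thus
\[
\EE[\FDP\mid Z,X]\le\frac{\sum_{j\in I_0}\hat\phi_j}{|\hat\phi|-1}\le\frac{V_L(\hat\phi)}{|\hat\phi|-1}\le q .
\]
If no vector is feasible, $\cR=\cR_0$. So on the event $\one_{I_0}\in\cA_L$,
\[
\EE[\FDP(\cR)\mid Z,X]\le\max\{q,\FDP(\cR_0)\}\le q+(1-q)\FDP(\cR_0).
\]
Taking expectations and using Lemma~\ref{lem:cover} gives the bound. The last statement follows because the empty set has FDR zero, and BH has FDR at most $\alpha$ under Assumption~\ref{ass:null} \citep{bh1995}. \qed

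\subsection{A Forgery Lemma}

All converses use the following construction. Let $0\ne\nu\le P$ satisfy $J_0(\nu)=0$. Write $u=d\nu/dP$, and let $K(dx\mid z)$ be the conditional law of the score under $\nu$. Draw i.i.d.\ pairs $(H'_j,D_j)$ with $D_j\sim P$ and $\PP(H'_j=0\mid D_j)=u(D_j)$. The observed data have the same law as before, but the nulls are now $I'_0=\{j:H'_j=0\}$. Let $\FDP'$ refer to these nulls. Given the data and the procedure's own randomness,
\begin{equation}\label{eq:post}
\text{the conditional mean of }\FDP'\text{ is }\frac1{|\cR|\vee1}\sum_{j\in\cR}u(D_j).
\end{equation}
Fix $i\in[n]$ and a kernel $Q_1(dx\mid z_{-i})$ that dominates $K(dx\mid z)$ for almost every $z$, and put
\[
S=\sum_{j\in I'_0}\log\frac{dK}{dQ_1}(D_j).
\]

\begin{lemma}\label{lem:forge}
Given $H'$, Assumption~\ref{ass:null} holds with null set $I'_0$. If $J_i(\nu)=0$, then given $H'$ the scores $X$ have leakage $0$. In general, let $\log2\le L<\infty$ and let $E\subseteq\{S\le L-\log2\}$ be any event. Put $X'=X$ on $E$ and $X'=(1,\dots,1)$ otherwise. Then, given $H'$, the scores $X'$ have leakage at most $L$.
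\end{lemma}

\begin{proof}
Given $H'$, the points $D_j$ are independent, and the null ones have law $\nu/|\nu|$, whose $z$-marginal is uniform. This is Assumption~\ref{ass:null}. If $J_i(\nu)=0$, then $K$ can be chosen free of $z_i$, which gives the second claim.

Let $Z^0$ now denote the columns in $I'_0$. Let $\bar Q$ be the product of the kernels $Q_1$ over $j\in I'_0$ and of the conditional laws of $X_j$ given $H'_j=1$ over $j\notin I'_0$. It depends on $Z^0$ only through $Z^0_{-i}$. Given $(H',Z^0)$, the law of $X$ has density $e^S$ with respect to $\bar Q$. Therefore
\[
\PP(X'\in B\mid H',Z^0)\le\tfrac12e^L\bar Q(B)+\delta_{(1,\dots,1)}(B)\le e^L\,\tfrac12\big(\bar Q+\delta_{(1,\dots,1)}\big)(B).\qedhere
\]
\end{proof}

Take $E=\{S\le L-\log2\}$, and run a procedure that is $L$-valid at level $\alpha$ on $(Z,X)$ and on $(Z,X')$ with the same randomness. The two runs agree on $E$, so the run on $(Z,X)$ satisfies
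\begin{equation}\label{eq:forge}
\EE\,\FDP'\le\alpha+\PP(S>L-\log2).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:opt}}

\paragraph{Every member of $\cN_\ell$ constrains a valid procedure.}
Fix a sequence of $L$-valid procedures and a nonzero $\nu\in\cN_\ell$, with $J_i(\nu)\le\ell$ and $u=d\nu/dP$. We claim that
\begin{equation}\label{eq:constraint}
\limsup_m\ \EE\Big[\frac1{|\cR|\vee1}\sum_{j\in\cR}u(D_j)\Big]\le\alpha .
\end{equation}
If $\ell=0$ or $L=\ell=\infty$, this follows directly from \eqref{eq:post} and Lemma~\ref{lem:forge}. Otherwise apply the construction to $(1-\delta)\nu$, for $\delta\in(0,1)$, with $Q_1=\int K\,dz_i$. Then $dK/dQ_1=d\nu/d\nu^{(i)}$. By the law of large numbers, $S/m\to(1-\delta)J_i(\nu)<\ell$ in probability. So \eqref{eq:post} and \eqref{eq:forge} give \eqref{eq:constraint} with $(1-\delta)u$ in place of $u$. Now let $\delta\downarrow0$.

\paragraph{Extracting a single rejection rule.}
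Let $t>0$ be strictly below the yield, and let $w=d\mu/dP\in[0,1]$. Given the data and the procedure's randomness, $W$ has mean $\sum_{j\in\cR}w(D_j)$ and variance at most $m$. Hence the event $E_m=\{\sum_{j\in\cR}w(D_j)\ge tm\}$ has probability tending to one. Define the measure
\[
\Psi_m(B)=\EE\Big[\frac{\one_{E_m}}{|\cR|\vee1}\sum_{j\in\cR}\one\{D_j\in B\}\Big].
\]
Put $\rho=\one_{E_m}\sum_{j\in\cR}w(D_j)/(|\cR|\vee1)\in[0,1]$, so that $\EE\rho=\Psi_m(w)$. On $E_m$ we have $1/|\cR|\le\rho/(tm)$. With $\hat P$ the empirical distribution of the $D_j$, it follows that
\begin{equation}\label{eq:psi}
t\,\Psi_m(B)\le\EE[\rho\hat P(B)]\le\min\big\{P(B),\ \Psi_m(w)P(B)+m^{-1/2}\big\}.
\end{equation}
The densities $d\Psi_m/dP$ are thus bounded by $1/t$. Along a subsequence they converge weakly in $L^2(P)$ to some $\psi\ge0$ with $P(\psi)=1$. Passing to the limit in \eqref{eq:psi} for each $B$ gives $t\psi\le\mu(\psi)$ almost everywhere. In particular $\mu(\psi)>0$. By \eqref{eq:constraint}, $\nu(\psi)\le\alpha=\alpha P(\psi)$ for every $\nu\in\cN_\ell$. Therefore $\phi=t\psi/\mu(\psi)$ satisfies the constraints in \eqref{eq:Pi}, and $\mu(\phi)=t$. So $t\le\Pi(\ell)$, which proves the upper bound.

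\paragraph{The limit of the bound $V_L$.}
Fix a Borel function $\phi:\Omega\to[0,1]$. Let $\phi_m$ be its conditional expectation given $\cC_m$ under $P$, and let $\phi^m=(\phi_m(D_j))_{j\in[m]}$. By martingale convergence, $\phi_m\to\phi$ in $L^2(P)$. We show that
\begin{equation}\label{eq:limit}
|\phi^m|/m=P(\phi)+o_P(1),\qquad V_L(\phi^m)/m\le\sup_{\nu\in\cN_\ell}\nu(\phi)+o_P(1).
\end{equation}
Let $\Delta_m=\sum_{C\in\cC_m}|\hat P(C)-P(C)|$. By Cauchy--Schwarz, $\EE\Delta_m\le\sqrt{M/m}\to0$, which gives the first statement. By passing to almost surely convergent subsequences, it is enough to prove the second for deterministic data with $\Delta_m\to0$.

Let $a=a^m$ attain $V_L(\phi^m)$. Define $u_m:\Omega\to[0,1]$ to be $\nu_a(C)/(m\hat P(C))$ on each occupied cell $C$, and zero on the other cells. Then
\[
\sum_{C\in\cC_m}\big|\nu_a(C)/m-P(u_m\one_C)\big|\le\Delta_m .
\]
Choose a subsequence along which $V_L(\phi^m)/m$ tends to its limit superior, the same $i$ satisfies $J_i^{\cC_m}(\nu_a)\le L+c$, and $u_m$ converges weakly in $L^2(P)$ to some $u$. Put $\nu=uP$, so that $0\le\nu\le P$. Then
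\[
V_L(\phi^m)/m=P(u_m\phi_m)+O(\Delta_m)\to\nu(\phi).
\]
It remains to show that $\nu\in\cN_\ell$. For fixed $k$ and each $C\in\cC_k$ we have $\nu_a(C)/m\to\nu(C)$. By continuity, homogeneity and monotonicity under refinement,
\[
J_i^{\cC_k}(\nu)=\lim_mJ_i^{\cC_k}(\nu_a)/m\le\lim_m(L+c)/m=\ell .
\]
Likewise $J_0^{\cC_k}(\nu)\le\lim_m c/m=0$. Letting $k\to\infty$ gives $\nu\in\cN_\ell$, and proves \eqref{eq:limit}.

\paragraph{Attaining the bound.}
If $\alpha<\alpha_c(\ell)$, then $\Pi(\ell)=0$ and there is nothing to prove. If $\alpha>\alpha_c(\ell)$, some rule satisfies $\sup_{\nu\in\cN_\ell}\nu(\phi)<\alpha P(\phi)$. By mixing with it, we see that $\Pi(\ell)$ is the supremum of $\mu(\phi)$ over rules satisfying this strict inequality. Fix such a rule. By \eqref{eq:limit}, $\phi^m$ is feasible in Step 1 with probability tending to one.

For $\omega=0$, this gives $|\hat\phi|\ge m(\mu(\phi)-o_P(1))$. For $\omega=1$, identifiability and \eqref{eq:limit} with budget zero give $V_0(\phi^m)/m\le\nu_0(\phi)+o_P(1)$. Since $\nu_0\in\cN_0$, Lemmas~\ref{lem:forge} and~\ref{lem:cover} show that $\one_{I_0}\in\cA_0$ with probability at least $1-1/m$. So with probability tending to one,
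\[
\sum_{j\notin I_0}\hat\phi_j\ge|\hat\phi|-V_0(\hat\phi)\ge|\phi^m|-V_0(\phi^m)\ge m(\mu(\phi)-o_P(1)).
\]
In both cases, the coins of Step 3 move $W$ from its conditional mean by $O_P(\sqrt m)$. The yield is therefore at least $\mu(\phi)$, and hence at least $\Pi(\ell)$. \qed

\subsection{Proof of Corollary~\ref{cor:gauss}}

Use the coordinates $y_i=\bar\Phi^{-1}(z_i)$ and $v=\bar\Phi^{-1}(x)$, and let $g$ be the standard normal density. With respect to $N(0,I_n)\otimes dv$, the measures $\nu_0$ and $P-\nu_0$ have densities
\[
\pi_0\,g(v-h^\top y)\qquad\text{and}\qquad(1-\pi_0)\,e^{\theta\sum_iy_i-n\theta^2/2}\,g(v-h^\top y-\tilde\theta).
\]
Fix $i$ with $h_i=0$. Then $J_0(\nu_0)=J_i(\nu_0)=0$, so $\nu_0\in\cN_0$.

(a) Any $\nu\in\cN_0$ has a density that is free of some $y_k$ and bounded by the density of $P$. As $y_k\to-\infty$, the density of $P$ tends to that of $\nu_0$ if $h_k=0$, and to zero otherwise. Hence $\nu\le\nu_0$. This proves identifiability and the formula for $\Pi(0)$. The function $u_0=d\nu_0/dP$ is a continuous, strictly decreasing function of $\theta\sum_ky_k+\tilde\theta(v-h^\top y)$, with range $(0,1)$. So $\alpha_c(0)=0$, and Theorem~\ref{thm:opt} applies.

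(b) Since $\pi_0>\alpha$, there is $\tau\in(\alpha,1)$ for which $\phi^*=\one\{u_0\le\tau\}$ satisfies $\nu_0(\phi^*)=\alpha P(\phi^*)$. The Lagrangian integrand $1-u_0-\frac{1-\tau}{\tau-\alpha}(u_0-\alpha)$ has the sign of $\tau-u_0$. Thus $\phi^*$ is the almost everywhere unique maximizer for $\Pi(0)$. The supremum $\Pi(\ell)$ is attained, by weak compactness in $L^2(P)$, and $\cN_0\subseteq\cN_\ell$. So it is enough to show that $\phi^*$ violates a constraint of $\Pi(\ell)$.

Let $\nu'$ have density $\PP(H_j=0\mid Z_{\cdot j}=z)$ with respect to $P$. It has the same $z$-marginal as $\nu_0$. Given $y$, the variable $v-h^\top y$ is $N(0,1)$ under $\nu_0$, and a nontrivial mixture of $N(0,1)$ and $N(\tilde\theta,1)$ under $\nu'$. For each $y$, the rule $\phi^*$ is the indicator that $v$ exceeds a finite threshold. Hence $\nu'(\phi^*)>\nu_0(\phi^*)$. Since $\nu_0^{(i)}=\nu_0$, the chain rule and convexity give $J_i(\nu')\le\KL(\nu'\|\nu_0)\le\tilde\theta^2/2$. So $(1-\delta)\nu_0+\delta\nu'\in\cN_\ell$ for small $\delta>0$, and the integral of $\phi^*$ under this measure exceeds $\alpha P(\phi^*)$.

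(c) Let $\phi$ satisfy the constraints of $\Pi(\infty)$, and let $\bar\phi$ be its conditional expectation given $z$ under $P$. Since $\nu'\in\cN_\infty$,
\[
\nu_0(\bar\phi)=\nu'(\phi)\le\alpha P(\phi)=\alpha P(\bar\phi).
\]
Conversely, the density of $P_Z$ has essential infimum $\pi_0$, so every $\nu\in\cN_\infty$ has mass at most $\pi_0$. Hence $\nu(\phi)\le\nu_0(\phi)$ for every rule that depends only on $z$. \qed

\subsection{Proof of Theorem~\ref{thm:sparse}}

Throughout, let $\zeta=(\log m)^{1/4}$.

\paragraph{A rejection box that passes the audit.}
Round $\theta-\zeta$ and $\tilde\theta-\zeta$ down to multiples $t$ and $\tilde t$ of $1/b$. Put
\[
\tau=\bar\Phi(t)=m^{-r/n+o(1)},\qquad\tilde\tau=\bar\Phi(\tilde t)=m^{-\tilde r+o(1)},\qquad T=[0,\tau]^n\times[0,\tilde\tau].
\]
For large $m$, the box $T$ is a union of cells. Let $\phi_j=\one\{D_j\in T\}$. A non-null falls in $T$ with probability tending to one. The expected number of nulls in $T$ is at most $m\tau^n\tilde\tau=o(s)$. Thus $|\phi|=(1+o_P(1))s$.

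Let $A_i$ count the points that meet all the constraints defining $T$, except possibly the $i$th. Then
\[
\EE[A_i\tau]\le s\tau+m\tau^n\tilde\tau=s\,m^{-\kappa+o(1)}.
\]
By Markov's inequality with an extra factor $\log m$, we have $\max_{i\in[n]}A_i\tau\le s\,m^{-\kappa+o(1)}$ with probability tending to one. Work on this event.

Take any $a\in\cA_L$, with $J_i^{\cC_m}(\nu_a)\le L+c$. Put $v=\nu_a(T)$ and $v'=\nu_a^{(i)}(T)\le A_i\tau$. Apply the log-sum inequality on $T$ and on its complement, and use $x\log(x/y)\ge x-y$ on the complement. This gives
\[
L+c\ge v\log(v/v')-v .
\]
If $v\ge s/\log m$, the right side is at least $v(\kappa-o(1))\log m$, uniformly in $a$. Since $c=o(s)$, we conclude that
\begin{equation}\label{eq:box}
|\phi|=(1+o_P(1))s,\qquad V_L(\phi)\le(\lambda/\kappa+o_P(1))s,\qquad V_0(\phi)=o_P(s).
\end{equation}

\paragraph{Achievability.}
Run Algorithm~\ref{alg:main} with $\cR_0=\emptyset$, $\omega=1$ and a working level whose limit exceeds $\lambda/\kappa$. By \eqref{eq:box}, $\phi$ is feasible with probability tending to one. The actual leakage is zero, so Lemma~\ref{lem:cover} gives, with probability tending to one,
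\begin{equation}\label{eq:tp}
\sum_{j\notin I_0}\hat\phi_j\ge|\hat\phi|-V_0(\hat\phi)\ge|\phi|-V_0(\phi)=(1-o_P(1))s .
\end{equation}
There are $(1+o_P(1))s$ non-nulls, and their coins contribute a fluctuation of $O_P(\sqrt s)$. So $\TPP\to1$ in probability. This settles the case $\lambda<\alpha\kappa$.

If $\alpha\kappa\le\lambda<\kappa$, fix $q\in(\lambda/\kappa,1)$. Run the algorithm at working level $q$ with probability $\alpha/(q+1/m)$, and otherwise reject nothing. This is $L$-valid at level $\alpha$ by Theorem~\ref{thm:valid}, and its expected power tends to $\alpha/q$. Let $q\downarrow\lambda/\kappa$. If $\lambda\ge\kappa$, reject everything with probability $\alpha$.

\paragraph{A generator that forges a fraction $f$ of the signals.}
For the converse we may assume that $\lambda>0$. Fix $0<f<\min\{1,\lambda/\kappa\}$. Define
\[
\Lambda_1(y_i)=e^{\theta y_i-\theta^2/2},\qquad\Lambda(y)=\prod_{i=1}^n\Lambda_1(y_i),\qquad\tilde\Lambda(\tilde y)=e^{\tilde\theta\tilde y-\tilde\theta^2/2},\qquad B=\{y:\max_iy_i\le\theta+\zeta\}.
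\]
On $B$, each factor $\Lambda_1(y_i)$ is at most $\Gamma=e^{\theta^2/2+\theta\zeta}=m^{r/n+o(1)}$. So $\pi\Lambda\le m^{r-\beta+o(1)}\to0$ on $B$. With respect to $N(0,I_{n+1})$, the law $P$ has density $1-\pi+\pi\Lambda\tilde\Lambda$. Let $\nu$ have density
\[
1-\pi+f\pi\Lambda\one_B(\tilde\Lambda-1).
\]
For large $m$, the following properties hold.
\begin{enumerate}
\item[(i)] $0\le\nu\le P$, since $P-\nu$ has density $\pi\Lambda\{(1-f\one_B)\tilde\Lambda+f\one_B\}$.
\item[(ii)] The $y$-marginals of $\nu$ and $P-\nu$ have densities $1-\pi$ and $\pi\Lambda$. So $J_0(\nu)=0$, and in the forgery construction $(H',Z)$ has exactly the law of $(H,Z)$.
\item[(iii)] $u=d\nu/dP\ge f$ on $B$, since there $\nu-fP$ has density $(1-f)(1-\pi)-f\pi\Lambda\ge0$.
\end{enumerate}
The kernel of $\nu$ is $K=(1-\eta)N(0,1)+\eta N(\tilde\theta,1)$, with $\eta=f\pi\Lambda\one_B/(1-\pi)$. Call a null \emph{planted} if its score is drawn from the second component.

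\paragraph{The leakage of this generator.}
Take $i=1$ and $Q_1=(1-\bar\eta)N(0,1)+\bar\eta N(\tilde\theta,1)$, where
\[
\bar\eta=\frac{f\pi}{1-\pi}\prod_{k=2}^n\big(\Lambda_1(y_k)\one\{y_k\le\theta+\zeta\}\big).
\]
Then $\eta\le\Gamma\bar\eta$, and $\bar\eta\le1/2$ for large $m$. Therefore
\[
\log\frac{dK}{dQ_1}\le\log\frac{1+\eta\tilde\Lambda}{(1-\bar\eta)(1+\bar\eta\tilde\Lambda)}\le2\bar\eta+\min\big\{\log\Gamma,\ \log(1+\eta\tilde\Lambda)\big\}.
\]
We sum this over the nulls.
\begin{itemize}
\item The sum of $\bar\eta$ over all nulls has mean at most $s$.
\item For an unplanted null, the minimum is at most $\eta\tilde\Lambda$. The sum of these terms also has mean at most $s$.
\item The number of planted nulls is binomial with mean at most $fs$, so it is at most $(f+o_P(1))s$. For each of them, $\eta\le m^{r-\beta+o(1)}$ and $\log\tilde\Lambda=\tilde r\log m+\tilde\theta\xi$, with $\xi$ standard normal. Its minimum is thus at most $(\kappa+o(1))\log m+\tilde\theta|\xi|$. The terms $\tilde\theta|\xi|$ sum to $O_P(s\sqrt{\log m})$.
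\end{itemize}
Altogether $S\le(f\kappa+o_P(1))s\log m$. Since $f\kappa<\lambda$,
\begin{equation}\label{eq:Ssmall}
\PP(S>L-\log2)\to0 .
\end{equation}

\paragraph{The upper bound on power.}
Fix $\delta>0$ and let $\Xi=\sum_j(1-u(D_j))\one\{Y_{\cdot j}\notin B\}$. By (ii), $\EE\,\Xi\le sn\bar\Phi(\zeta)=o(s)$. By (iii),
\begin{equation}\label{eq:fdplow}
\frac1{|\cR|}\sum_{j\in\cR}u(D_j)\ge f-\frac{\Xi}{\delta s}\qquad\text{whenever }|\cR|\ge\delta s .
\end{equation}
Combining \eqref{eq:post}, \eqref{eq:forge}, \eqref{eq:Ssmall} and \eqref{eq:fdplow} gives $f\,\PP(|\cR|\ge\delta s)\le\alpha+o(1)$, uniformly over $L$-valid procedures. The law of $\cR$ is the same in the honest model, where therefore $\EE\,\TPP\le\alpha/f+2\delta+o(1)$. Let $\delta\downarrow0$ and $f\uparrow\min\{1,\lambda/\kappa\}$. Together with $\TPP\le1$, this matches the lower bound. \qed

\subsection{Proof of Theorem~\ref{thm:cost}}

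\begin{lemma}\label{lem:bh}
In the model of Section~\ref{sec:sparse} with $r<\beta$, the BH set $\cR_0$ at any fixed level $\alpha\in(0,1)$ has size $o_P(s)$.
\end{lemma}

\begin{proof}
A non-null p-value has the concave distribution function $F_1(t)=\bar\Phi(\bar\Phi^{-1}(t)-\sqrt{2r\log m})$. Fix $\delta>0$. Since $r<\beta$, we have $F_1(\alpha\delta\pi)\to0$. By concavity, $\pi F_1(t)/t\to0$ uniformly over $t\ge\alpha\delta\pi$. Put $\alpha'=(1+\alpha)/2$. For large $m$ and all $k\ge\delta s$, the number of p-values at most $\alpha k/m$ is then binomial with mean at most $\alpha'k$. Chernoff's bound gives $\PP(|\cR_0|=k)\le(\alpha'e^{1-\alpha'})^k$. Since $\alpha'e^{1-\alpha'}<1$, the sum over $k\ge\delta s$ tends to zero.
\end{proof}

(a) Take the vector $\phi$ in \eqref{eq:box} and set its entries in $\cR_0$ to one. This changes each of $|\phi|$, $V_L(\phi)$ and $V_0(\phi)$ by at most $|\cR_0|=o_P(s)$. Since $q\to\eps/(1-\alpha)>\lambda/\kappa$, the new vector is feasible with probability tending to one. Then \eqref{eq:tp} gives $\TPP\to1$ as before.

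(b) Suppose that such procedures exist. Choose $f$ with $\eps/(1-\alpha)<f<\min\{1,\lambda/\kappa\}$, and use the measure $\nu$ from the previous proof. Apply Lemma~\ref{lem:forge} with
\[
E=\{S\le L-\log2\}\cap\{\cR_0=\emptyset\}.
\]
This generator forges discoveries when BH finds nothing, and otherwise supplies constant scores. It has leakage at most $L$, so the procedure run on $(Z,X')$ has $\EE\,\FDP'\le\alpha+\eps$.

Let $\gamma_m=\PP(\cR_0\ne\emptyset)$. For i.i.d.\ uniform p-values this probability equals $\alpha$ \citep{simes1986}. Ours are i.i.d.\ and stochastically smaller than uniform, so $\gamma_m\ge\alpha$.

\emph{The event $\cR_0\ne\emptyset$.} The condition on $r$ says that $d:=(1-\sqrt r)^2-(1-\beta)>0$. By a union bound,
\[
\PP\big(\max_j\bar Y_j>\sqrt{2\log m}\big)\le m\bar\Phi(\sqrt{2\log m})+m^{-d}\to0 .
\]
Outside this event, $\pi\Lambda(Y_{\cdot j})\le m^{2\sqrt r-r-\beta}=m^{-d}$ for all $j$. By (ii), this gives $\PP(H'_j=0\mid Z)\ge1-o(1)$ uniformly in $j$. When $\cR_0\ne\emptyset$, the scores $X'$ are constant. The output is then a nonempty set determined by $Z$ and the procedure's randomness. This event therefore contributes at least $\gamma_m-o(1)$ to $\EE\,\FDP'$.

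\emph{The event $\cR_0=\emptyset$.} By \eqref{eq:Ssmall}, here $X'=X$ except with vanishing probability. The pair $(Z,X)$ has the honest law, under which $\TPP\to1$, so $\PP(|\cR(Z,X)|\ge s/2)\to1$. By \eqref{eq:post} and \eqref{eq:fdplow} with $\delta=1/2$, this event contributes at least $f(1-\gamma_m)-o(1)$.

Adding the two contributions,
\[
\alpha+\eps\ge\gamma_m+f(1-\gamma_m)-o(1)\ge\alpha+f(1-\alpha)-o(1).
\]
This contradicts the choice of $f$. \qed

\end{document}
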